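# Minimum Crossing Lattice Polyhedra without Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bansal, Khandekar, Könemann, Nagarajan and Peis introduced the minimum crossing lattice polyhedron problem as a common form of degree bounded optimization, and approximated it under a monotonicity condition. The condition fails for shortest paths, planar cuts and matroid intersection, and without it the natural LP has a polynomial integrality gap. We remove the condition for upper bounds on degrees. Suppose there are $n$ elements with nonnegative costs and $m$ bounds, and that an oracle finds the least among the most violated rank constraints above a given lattice element. For every fixed $\gamma>0$ we obtain the following in expected polynomial time.

- For every lattice polyhedron, we find a solution of cost at most $1+\varepsilon$ times the optimum that violates the bounds by a factor $O(\log^{2+\gamma}(n/\varepsilon)\log(m/\varepsilon))$. The cost can be made optimal when costs are polynomially bounded integers.
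- If meet and join are only required to be common lower and upper bounds, we obtain cost ratio $O(\log n)$ and violation factor $O(\log^{2+\gamma}n\log(nm))$.

The first result also covers crossing arborescences and common bases of two matroids. The main tool is a randomized rule that prunes an exponentially large search tree to polynomial size.

## 1 Introduction

A *crossing* problem adds to a tractable optimization problem upper bounds on the number of elements chosen from given subsets. For spanning trees and matroids, such bounds can be handled by iterative relaxation [SL07, KLS12] or by dependent rounding [CVZ10]. Bansal et al. [BKKNP13] asked how far results of this kind extend. They proposed the lattice polyhedra of Hoffman and Schwartz [HS78] as the general setting, since these include polymatroid intersection, shortest paths and minimum cuts in $s,t$-planar graphs.

Their algorithm needs a monotonicity condition that these three examples do not satisfy. The obstacle is the LP itself. Take $k$ disjoint $s$-$t$ paths with $k$ arcs each, and allow one arc from each path. The LP is feasible, but every $s$-$t$ path violates a bound by the factor $k=\sqrt n$.

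We show that the general problem nevertheless has a polylogarithmic approximation in polynomial time. Our guarantees are relative to the best integral solution.

## 2 Our results, techniques and previous work

### 2.1 Minimum Crossing Lattice Polyhedra

Let $(\mathcal F,\le,\wedge,\vee)$ be a finite lattice, $E$ a set of $n\ge2$ elements, and $r:\mathcal F\to\mathbb Z$ a supermodular function. Let $\rho:\mathcal F\to2^E$ satisfy:

1. **Consecutivity:** if $A\le S\le T$, then $\rho(A)\cap\rho(T)\subseteq\rho(S)$.
2. **Submodularity:** $\rho(S\wedge T)\cup\rho(S\vee T)\subseteq\rho(S)\cup\rho(T)$.

We call the members of $\mathcal F$ *sets*, and write $e\in S$ for $e\in\rho(S)$ and $x(S)$ for $\sum_{e\in\rho(S)}x_e$. The two properties give
$$[e\in S\wedge T]+[e\in S\vee T]\le[e\in S]+[e\in T].\tag{1}$$
A *solution* is a subset $B\subseteq E$ with $|B\cap\rho(S)|\ge r(S)$ for all $S$. The polytope $P=\{x\in[0,1]^E:x(S)\ge r(S)\ \forall S\}$ is integral [HS78].

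**Definition 1.** In the *minimum crossing lattice polyhedron problem* we are also given costs $c\in\mathbb Q_+^E$, subsets $E_1,\dots,E_m\subseteq E$ and bounds $b_i$. We seek a cheapest solution with $|B\cap E_i|\le b_i$ for all $i$.

We assume that such a solution exists, and denote an optimal one by $B^*$ and its cost by $\mathrm{OPT}$.

**The oracle.** The lattice may be exponentially large. Given rational $x\in[0,1]^E$, and optionally $A\in\mathcal F$, we assume that we can compute in polynomial time the least minimizer of $x(S)-r(S)$ over all $S\ge A$. It exists by (1). We can also evaluate $\rho$ and $r$ on the sets returned, and compare these sets. This is separation with a tie-breaking rule and a lower limit, and it is available in all the examples of Section 2.2.

Bansal et al. achieve optimal cost and additive violation $2\Delta-1$ when $S<T$ implies $|\rho(S)|<|\rho(T)|$. Here $\Delta$ is the largest number of bounds containing one element. We know of no polylogarithmic guarantee for the general problem, even in quasi-polynomial time.

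**Theorem 1.** *Fix $\gamma\in(0,1]$. Given the oracle and $\varepsilon\in(0,\frac12]$, one can compute a solution $B$ with $c(B)\le(1+\varepsilon)\mathrm{OPT}$ and*
$$|B\cap E_i|\le O\big(\log^{2+\gamma}(n/\varepsilon)\,\log(m/\varepsilon)\big)\cdot b_i\qquad\text{for all }i.$$
*The expected running time is polynomial in the input size and $1/\varepsilon$.*

For polynomially bounded integer costs, $\varepsilon=1/(c(E)+2)$ gives cost at most $\mathrm{OPT}$.

In [BKKNP13], $\mathcal F$ may be any poset with commutative operations satisfying $S\wedge T\le S,T\le S\vee T$. We call this a *relaxed lattice*. All of their examples are lattices in the usual sense, which the proof of Theorem 1 needs. For relaxed lattices we lose more in the cost.

**Theorem 2.** *Fix $\gamma\in(0,1]$. For a finite relaxed lattice, given the oracle without the option $A$, one can compute in expected polynomial time a solution of cost $O(\log n)\cdot\mathrm{OPT}$ with $|B\cap E_i|\le O(\log^{2+\gamma}n\,\log(nm))\cdot b_i$ for all $i$.*

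Both theorems hold for arbitrary packing constraints with nonnegative coefficients. They do not cover lower bounds on degrees.

### 2.2 Paths, Planar Cuts and Matroid Intersection

**Corollary 3.** *The guarantee of Theorem 1 holds for the crossing versions of shortest $s$-$t$ path in digraphs, minimum $s$-$t$ cut in undirected $s,t$-planar graphs, and minimum cost common base of two matroids given by rank oracles. In particular it holds for arborescences and bipartite perfect matchings.*

The $(2,2b+\Delta-1)$ guarantee of [BKKNP13] concerns common spanning sets. Its extension to arborescences, claimed in an early version, was withdrawn.

The crossing path problem is also known as robust or min-max shortest path. Li, Xu and Zhang [LXZ24] approximate it within $O(\log n\log m)$ in quasi-polynomial time. Bamas, Li and Rohwedder [BLR25] add packing constraints to a class of dynamic programs and to bipartite perfect matching. They obtain violation $n^\delta\,\mathrm{polylog}(nm)$ in time $n^{O(1/\delta)}\mathrm{poly}(m)$. For the related submodular orienteering problem, Rohwedder [R26] obtains ratio $2^{O(\sqrt{\log n\log\log n})}$ in polynomial time.

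**Hardness of approximation.** Min-max shortest path has no $\log^{1-\delta}m$ approximation for any $\delta>0$, unless NP has quasi-polynomial time algorithms [KZ09]. Stronger bounds appear in [CMM26]. This hardness carries over to $\Delta=1$. Scale the optimum to 1, delete arcs costing more than 1 in some scenario, and round costs down to multiples of $1/n$. Then replace each arc by a path containing one arc of $E_i$ for each $1/n$ of its cost in scenario $i$, and set $b_i=n$. So without monotonicity, the violation factor cannot be bounded in terms of $\Delta$ alone.

### 2.3 Techniques

The path algorithms above splice partial solutions repeatedly. In lattice polyhedra this can fail. Let $r\equiv1$, and place two mutually incomparable chains between the bottom $\{x_1,x_2\}$ and the top $\{y_1,y_2\}$:
$$\{f,x_2,y_2\}<\{e,x_2,y_2\}<\{g,x_2,y_2\},\qquad\{f,x_1,y_1\}<\{g,x_1,y_1\}.$$
Both $(x_1,f,e,g,y_1)$ and $(x_2,f,g,y_2)$ are minimal solutions. Switching at $f$ and back at $g$ gives $(x_1,f,g,y_1)$, which is not a solution.

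A weaker property survives. If a partial solution ends in an element of the unknown optimum, then it can be extended by *some* later element of the optimum, which may depend on its whole history. Our search is designed to need only this property.

We explore the tree of partial solutions, and discard one when another with the same last element is better by a safe margin. Near-ties could keep exponentially many alive. We break them with random discounts at many scales, each drawn *after* the corresponding part of the tree has been explored. Section 3 develops this search. Section 4 uses it to find improving exchanges in a local search.

Recursion over scales goes back to the recursive greedy algorithm of Chekuri and Pál [CP05]. The discounts are inspired by the random radii and shifts of low-diameter decompositions [LS93, MPX13]. The exponential potential is the usual one from load balancing, and our exchanges generalize the exchange cycles of matroid intersection.

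## 3 Pruning a Search Tree

Let $N\ge4$ be an integer; $\log$ is to base 2. Consider an implicitly given rooted tree in which each node $X$ has:

- at most $N$ children;
- one of at most $N$ *labels*;
- a *value* $\mathrm{val}(X)\in[-N,N]$;
- a *height* $h(X)\in[0,N)$.

The root has height 0, and heights do not decrease from parent to child. Given *discounts* $\beta(X)$, put $u=\mathrm{val}-\beta$. For a parameter $\lambda$, we say that $X'$ *dominates* $X$ if they have the same label and
$$u(X')+\lambda\big(h(X')-h(\mathrm{lca}(X,X'))\big)\le u(X)+1,\tag{2}$$
where lca is the lowest common ancestor.

**Lemma 1.** *There is $\lambda=\lambda(N)\le1/(4\log N)$ with $1/\lambda=O(\log^{2+\gamma}N)$ for which the following can be computed in $N^{O(1/\gamma)}$ expected steps: a subtree $\mathcal X$ containing the root, and discounts $0\le\beta\le h$ that do not decrease from parent to child, such that every child of a node of $\mathcal X$ is dominated by a node of $\mathcal X$.*

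Set $z=\lceil\log^\gamma N\rceil$, $D=\lceil\log_zN\rceil$ and $p=1/(6D)$. For an integer $K$, put
$$\lambda=\frac1{2zDK},\qquad\theta_j=\lambda z^j,\qquad M=\frac{20N}{\lambda}\Big(\frac{z+1}p\Big)^D.$$
Since $(z+1)/p\le z^{O(1/\gamma)}$ and $z^D\le zN$, we have $M\le K\cdot N^{O(1/\gamma)}$. Let $K$ be the least positive integer with $2^K\ge4DM$. Then $\log N\le K=O(\log N)$, so $\lambda$ is as claimed.

For $0\le j\le D$, the *$j$-index* of a node is $\lfloor h/z^j\rfloor$. A *$j$-block* is a maximal connected set of nodes with equal $j$-index, and its *top* is its node closest to the root. Each $j$-block with $j\ge1$ is partitioned into $(j-1)$-blocks, and the whole tree is the only $D$-block. Blocks of different levels are regarded as different.

To *promote* a $j$-block is to add $2\theta_{j+1}$ to the discount of its top and of all descendants of its top, including those outside the block. A node outside $\mathcal X$ is *open* if it is the root or has its parent in $\mathcal X$, and no node of $\mathcal X$ currently dominates it.

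Start with $\mathcal X=\emptyset$ and $\beta=0$, and call the following procedure on the $D$-block.

> **Explore**$(Q)$, for a $j$-block $Q$. While $Q$ contains an open node, take one of least height, say $X$.
> 1. If $j=0$, add $X$ to $\mathcal X$.
> 2. If $j>0$, let $Q'$ be the $(j-1)$-block of $X$. Call Explore$(Q')$. Then toss a fresh coin and promote $Q'$ with probability $p$.

We abort and restart if $|\mathcal X|$ reaches $M$ or some block is promoted $K$ times. Every call adds a node, so one attempt takes $N^{O(1/\gamma)}$ steps.

### 3.1 Performance guarantee

Promotions of blocks containing the root give all nodes the same discount, which is at most $\sum_{j<D}2K\theta_{j+1}\le4K\theta_D$. The path from the root to $X$ meets at most $h(X)/z^j$ other $j$-blocks. Hence
$$\beta(X)-\beta(\mathrm{root})\le\sum_{j<D}\frac{h(X)}{z^j}\cdot2K\theta_{j+1}=h(X).\tag{3}$$

**Lemma 2.** *In one attempt, $\mathbb E|\mathcal X|\le M/4$.*

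*Proof.* For a node $X$ in a $j$-block $Q$, let $u_Q(X)$ be $\mathrm{val}(X)$ minus the discounts it has received from lower-level blocks inside $Q$. Every other promotion affects all of $Q$ or none of it. So differences of $u$ within $Q$ equal differences of $u_Q$.

Suppose $X\in Q$ is added while $X'\in\mathcal X\cap Q$ has the same label. Their lowest common ancestor lies in $Q$, and (2) fails. Therefore
$$u_Q(X)<u_Q(X')+\theta_j-1.\tag{4}$$

Define the *$j$-signature* of an added node $X$ as $(Q,\mathrm{label}(X),\lfloor u_Q(X)/\theta_j\rfloor)$, where $Q$ is its $j$-block and $u_Q$ is evaluated when $X$ is added. Let $N_j$ be the number of distinct $j$-signatures.

By (4) and $2\theta_0\le1$, no two added nodes share a 0-signature. So $|\mathcal X|=N_0$. At level $D$, (3) gives $u\in[-2N-4K\theta_D,\,N]$. As $\theta_D\ge\lambda N$, we get
$$N_D\le N(3/\lambda+4K+2)\le5N/\lambda.$$

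Fix $j\ge1$. A *visit* is a pair consisting of a $j$-signature $\sigma$ and a call on a $(j-1)$-block $Q'$ during which a node with signature $\sigma$ is added. Let $V$ be the number of visits. During that call, $u_Q-u_{Q'}$ is one fixed constant on $Q'$. The nodes of one visit therefore have at most $z+1$ different $(j-1)$-signatures, so $N_{j-1}\le(z+1)V$.

Call a visit *successful* if its call is followed by a promotion of $Q'$. For a call interrupted by an abort, we toss a dummy coin. Let $X'$ be a node of a successful visit, added when $u_Q(X')=y$. After the promotion, $u_Q(X')\le y-2\theta_j$ forever. By (4), every node with the same label added to $Q$ later has $u_Q<y-\theta_j$, and hence a different signature. Thus each signature has at most one successful visit.

The visits of a call are determined before its coin is tossed. So the expected number of successful visits is $p\,\mathbb EV$, and this is at most $\mathbb EN_j$. It follows that $\mathbb EN_{j-1}\le\frac{z+1}p\,\mathbb EN_j$. Iterating over $j$ proves the lemma. ∎

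**Lemma 3.** *In one attempt, the probability that some block is promoted $K$ times is at most $1/4$.*

*Proof.* Consider one call on a $j$-block $Q$. Exploring or promoting a $(j-1)$-block $Q'$ can only open nodes in the subtree of its top. These lie in $Q'$ or have a larger $(j-1)$-index. Hence the selected blocks have nondecreasing indices, and once $Q'$ has been explored, only its own promotion can make it be selected again in this call.

So the total number of calls on $Q'$ is at most the number of calls on $Q$ plus the number of promotions of $Q'$. Before an abort, every block is therefore called at most $1+D(K-1)\le DK$ times.

At most $DM$ blocks ever toss a coin, each using a fresh sequence of tosses. The probability of $K$ successes among the first $DK$ tosses of a sequence is at most $\binom{DK}Kp^K\le(eDp)^K\le2^{-K}$. A union bound completes the proof. ∎

*Proof of Lemma 1.* By Lemmas 2 and 3 and Markov's inequality, an attempt finishes with probability at least $1/2$. It then leaves no open node. Subtract $\beta(\mathrm{root})$ from all discounts. This preserves domination, and (3) gives $\beta\le h$. ∎

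### 3.2 Following an unknown solution

A *sequence tree* has sequences over $E$ as nodes. Its root is the empty sequence, each child appends one element, and the children of a node can be listed in polynomial time.

We are given rational weights $w(e)$ of either sign, load vectors $\ell(e)\in[0,1]^m$, a vector $\pi\in\mathbb Q_+^m$ and a tolerance $\tau>0$. Let $W$ be a positive integer with $|w(e)|\le W\tau$ for all $e$ and $\sum_i\pi_i\le W\tau$. Put $\lambda=\lambda(11n^2W)$ and $\kappa=\lambda/3$. Counting elements with multiplicity, define
$$w(X)=\sum_{e\in X}w(e),\qquad q_i(X)=\pi_i\prod_{e\in X}(1+\kappa\ell_i(e)),\qquad h(X)=\sum_i(q_i(X)-\pi_i).$$

**Definition 2.** A *guide* is a sequence $a_1,\dots,a_k$ of distinct elements such that:

1. $\sum_t\ell_i(a_t)\le1$ for all $i$.
2. For $0\le t<k$, every node ending in $a_t$ (the root, if $t=0$) has a child ending in some $a_{t'}$ with $t'>t$, where $w(a_s)\ge0$ for all $t<s<t'$.

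**Lemma 4.** *In expected time polynomial in the input size and $W$, one can list nodes of length at most $n$ such that, for every guide, some listed node $X$ ends in $a_k$ and satisfies*
$$w(X)+h(X)\le\sum_{t=1}^k\big(w(a_t)+\lambda\,\pi\cdot\ell(a_t)\big)+n\tau.$$

*Proof.* Scale $w$ and $\pi$ so that $\tau=1$. Keep only the nodes of length at most $n$ and height at most $5nW$. Label a node by its length and last element, and set $\mathrm{val}=w+2h$. Apply Lemma 1 with $N=11n^2W$ and list $\mathcal X$. Note that $u\ge w+h$.

For a node $X$ ending in $a_t$, or the root with $t=0$, let
$$G(X)=u(X)+\sum_{s>t}\big(w(a_s)+\lambda\,q(X)\cdot\ell(a_s)\big).$$
Starting at the root, we alternate two moves.

*Advance.* Go to the child given by Definition 2, say by appending $a$. Dropping the skipped terms does not increase $G$. The height grows by $\eta=\kappa\,q(X)\cdot\ell(a)$, and $u$ grows by at most $w(a)+2\eta$. The term $w(a)+3\eta$ leaves the sum. The remaining terms grow by at most $\lambda\eta$ in total, by condition 1. So $G$ does not increase.

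*Switch.* Replace the current node $X$ by a node $X'\in\mathcal X$ that dominates it. Let $Y=\mathrm{lca}(X,X')$. Then $q(X')-q(X)\le q(X')-q(Y)$, and the right side is a nonnegative vector with coordinate sum $h(X')-h(Y)$. By condition 1, the sum in $G$ grows by at most $\lambda(h(X')-h(Y))$. By (2), $G$ grows by at most 1.

There are at most $n$ advances and switches preserve length. So lengths stay at most $n$, and $G\le G(\mathrm{root})+n\le3nW$ throughout. An advance never leaves the truncated tree. Indeed, the computation above is valid with the child given its parent's discount, and then $G\ge h-2nW$ forces $h\le5nW$.

We end at a node $X\in\mathcal X$ ending in $a_k$, with $w(X)+h(X)\le G(X)\le G(\mathrm{root})+n$. ∎

## 4 Algorithm for Minimum Crossing Lattice Polyhedra

### 4.1 Exchanges at a solution

Let $B$ be an inclusion-minimal solution, and let $\mathcal T$ be the family of *tight* sets, those with $|B\cap\rho(S)|=r(S)$. Summing (1) over $B$ and using supermodularity shows that $\mathcal T$ is a sublattice. It also shows that every $e\in B$ is *modular* on $\mathcal T$, meaning that (1) holds with equality. We adjoin to $\mathcal T$ a new bottom $\bot$ and a new top $\top$ containing no elements.

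By minimality, each $e\in B$ lies in a tight set. By modularity there is a least such set $L_e$. For any $e\in E$ let
$$Z_e=\{S\in\mathcal T:\ e\notin S,\text{ and }e\in T\text{ for some }T\in\mathcal T\text{ with }T\le S\}.$$
By consecutivity, $Z_e$ is closed upwards in $\mathcal T$. For $e\in B$ and $S\in\mathcal T$,
$$[e\in S]=[S\ge L_e]-[S\in Z_e].\tag{5}$$
Put $O_e=\{S\in\mathcal T:S\ge L_e\}$ for $e\in B$, and $O_e=Z_e$ for $e\notin B$.

For each $g\in B$ we define a sequence tree. Given a node $X$, let $e$ be its last element from $B$, and let $Y$ consist of the elements after it. If $X$ has no element from $B$, take $e=g$ and $Y=X$. The *frontier* $C(X)$ is the least tight set $S\ge L_e$ containing no element of $Y$. These sets include $\top$ and are closed under meets, so $C(X)$ exists. The children of $X$ append either

- an element $f\notin B$ with $f\in C(X)$, or
- an element $e'\in B$ with $C(X)\in Z_{e'}$.

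The oracle finds $L_e$ from $x=\mathbf 1_{B\setminus\{e\}}$. It finds $C(X)$ from $x=\mathbf 1_{B\cup Y}$ and $A=L_e$, where a positive minimum means $C(X)=\top$.

If $X$ ends in $a$, then $C(X)\in O_a$. For $a\in B$ this is immediate. For $a\notin B$, the new frontier avoids $a$ and lies above the previous frontier, which contains $a$. The frontier of the root lies in $O_g$.

Let $d_X\in\mathbb Z^E$ count the occurrences of each element in $X$, with a negative sign on $B$.

**Lemma 5.** *If a node $X$ of the tree for $g$ ends in $g$ and has length at most $n$, then $\mathbf 1_B+d_X/n\in P$.*

*Proof.* Write $X=(Y_0,e_1,Y_1,\dots,Y_{k-1},e_k)$, where the $e_j$ are its entries from $B$, and put $e_0=e_k=g$. A tight set $S\ge L_{e_j}$ that avoids $Y_j$ lies above the frontier at which $e_{j+1}$ was appended. Hence it lies in $Z_{e_{j+1}}$. So for every tight $S$,
$$|Y_j\cap\rho(S)|\ge[S\ge L_{e_j}]-[S\in Z_{e_{j+1}}].$$
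Summing over $j$ and using (5) gives $d_X(S)\ge0$. All other rank constraints have slack at least 1, and $\|d_X\|_1\le n$. The box constraints hold by the signs of $d_X$. ∎

### 4.2 The optimum contains a guide

**Lemma 6.** *Let $\omega\in\mathbb R_+^E$ satisfy $\omega(B)-\omega(B^*)\ge\Gamma>0$. Then there are distinct elements $a_1,\dots,a_k$ of $B\triangle B^*$, with $g=a_k\in B$, such that*
$$\sum_{a_t\notin B}\omega(a_t)-\sum_{a_t\in B}\omega(a_t)\le-\Gamma/n.$$
*Moreover, in the tree for $g$ and for $0\le t<k$, every node ending in $a_t$ (the root, if $t=0$) has a child ending in a later $a_{t'}$, with no element of $B$ skipped.*

*Proof.* Consider the vectors $d$ supported on $B\triangle B^*$ that are nonpositive on $B$, nonnegative elsewhere, and satisfy $\|d\|_1=1$ and $d(S)\ge0$ for all $S\in\mathcal T$. They form a polytope containing a positive multiple of $\mathbf 1_{B^*}-\mathbf 1_B$. So some vertex $d$ has $\omega\cdot d\le-\Gamma/n$. Its support $U$ contains some $e\in B$, and $d(L_e)\ge0$ shows that $|U|\ge2$.

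*The support is a cycle.* Let $\mathcal T_d=\{S\in\mathcal T:d(S)=0\}$. The elements of $B$ are modular, so $d(\cdot)$ is submodular on $\mathcal T$. Hence $\mathcal T_d$ is a sublattice on which all elements of $U$ are modular. Since $d$ is a vertex, every vector supported on $U$ that vanishes on $\mathcal T_d$ is a multiple of $d$.

Take a maximal chain $\bot=A_0<A_1<\dots<A_{J+1}=\top$ in $\mathcal T_d$. For $S\in\mathcal T_d$, the set $T_i=(S\vee A_i)\wedge A_{i+1}$ equals $A_i$ or $A_{i+1}$. For $y$ supported on $U$, modularity gives
$$y(S\vee A_i)-y(S\vee A_{i+1})=y(T_i)-y(A_{i+1}).$$
Summing over $i$ shows that if $y$ vanishes on the chain, then it vanishes on $\mathcal T_d$, and so is a multiple of $d$.

In particular, each $a\in U$ lies in some chain set, since its unit vector is not a multiple of $d$. By consecutivity it lies exactly in $A_{i+1},\dots,A_j$ for some $i<j$. Represent it by the arc $(i,j)$ on the vertex set $\{0,\dots,J\}$.

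The vectors on $U$ that vanish on the chain are exactly the circulations of this digraph. They form a one-dimensional space spanned by a vector of full support. So the arcs form one simple undirected cycle, and $|d|$ is constant on $U$. Scale $d$ up to have entries $\pm1$; we still have $\omega\cdot d\le-\Gamma/n$.

Traverse the cycle so that elements outside $B$ are used forwards and elements of $B$ backwards. List them as $a_1,\dots,a_k$, ending with an element $g\in B$. This proves the inequality.

*Claim.* Suppose $a$ is followed by $a'$ on the cycle, at vertex $i$. Let $S\in\mathcal T$ satisfy $S\vee A_i\in O_a$. If $a'\in B$, then $S\in Z_{a'}$. If $a'\notin B$, then $a'\in S$ or $S\vee A_i\in O_{a'}$.

To prove the claim, let $T=(S\vee A_i)\wedge A_{i+1}$, so that $A_i\le T\le A_{i+1}$. Say that an element *changes* if it lies in exactly one of $A_i$ and $T$. By consecutivity, no element of $U$ other than $a$ and $a'$ changes. By the direction of traversal, a change of $a$ contributes $-1$ to $d(T)-d(A_i)$, and a change of $a'$ contributes $+1$. Since $d(T)\ge0=d(A_i)$, a change of $a$ forces a change of $a'$.

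The element $a$ does change:

- If $a\in B$, then $a\notin A_i$ and $a\in A_{i+1}$. So $L_a\le T\le A_{i+1}$, which gives $a\in T$.
- If $a\notin B$, then $a\in A_i$, but $a$ lies in neither $S\vee A_i$ nor $A_{i+1}$. So $a\notin T$ by (1).

Hence $a'$ changes too:

- If $a'\notin B$, then $a'\notin A_i$ and $a'\in T\le S\vee A_i$. Unless $a'\in S$, (1) gives $a'\notin S\vee A_i$, and so $S\vee A_i\in Z_{a'}$.
- If $a'\in B$, then $a'\in A_i$ and $a'\notin T$. So $a'\notin S\vee A_i$ by consecutivity. Modularity for the pair $S,A_i$ now forces $a'\notin S$ and $a'\in S\wedge A_i$. Thus $S\in Z_{a'}$.

This proves the claim.

Finally, let $S$ be the frontier of a node ending in $a_t$, or of the root with $a_0=g$. Then $S\in O_{a_t}$. Apply the claim repeatedly along the cycle, up to the next element $e'$ of $B$. This is possible because $i$ increases along forward arcs and each $O_a$ is closed upwards. We find that $S$ contains one of the intervening elements, or that $S\in Z_{e'}$. Either case gives the required child. ∎

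### 4.3 Proof of Theorem 1

Delete every element that violates a bound on its own. Normalize the bounds to $\ell_i(B)\le1$, where $\ell_i(e)\in[0,1]$.

Guess $\mathrm{OPT}$ within a factor of 2. Scale the costs so that $2m/\varepsilon\le\mathrm{OPT}\le4m/\varepsilon$, and delete the elements of cost above $4m/\varepsilon$. For the guess $\mathrm{OPT}=0$, delete all elements of positive cost. Deletions preserve the lattice properties and the oracle. We skip guesses that leave no solution.

Set $W=\lceil64n^2/\varepsilon^2\rceil$, which fixes $\lambda$ and $\kappa$ as in Section 3.2. Define
$$\Phi_i(B)=\prod_{e\in B}(1+\kappa\ell_i(e)),\qquad\Phi=\sum_i\Phi_i,\qquad\Psi=c+\Phi.$$
Start with $B=E$ and repeat the following steps.

1. Make $B$ inclusion-minimal. Put $\pi_i=\Phi_i(B)$ and $\tau=\varepsilon\Psi(B)/(16n^2)$.
2. Order $B$. For $e\in B$, let $\omega(e)$ be the increase of $\Psi$ when $e$ is added to its predecessors.
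3. Give each $e\in B$ weight $w(e)=-\omega(e)$ and load zero. Give each $f\notin B$ weight $c(f)$ and load $\ell(f)$. For every $g\in B$, apply Lemma 4 to the tree for $g$.
4. Look for $g$ and a listed node $X$ of its tree that ends in $g$ and has $w(X)+h(X)\le-n\tau$. If there is none, stop.
5. Extend the order on $B$ by the new elements of $X$, in order of first occurrence. Let $\omega_X(e)$ be the increase of $\Psi$ when $e$ is added to its predecessors. Replace $B$ by a solution $B'\subseteq B\cup X$ that minimizes $\omega_X$.

Lemma 4 applies in step 3 because $\Psi\ge m$ and $W\tau\ge4\Psi(B)/\varepsilon$. Step 5 is a linear program over a face of the integral polytope $P$. The ellipsoid method solves it using the oracle.

**Lemma 7.** *Step 5 decreases $\Psi$ by at least $\tau$.*

*Proof.* The marginal values of $\Psi$ grow with the underlying set. Hence $\Psi(B')\le m+\omega_X(B')$, while $\Psi(B)=m+\omega_X(B)$.

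Each occurrence of $f\notin B$ in $X$ adds at least $\omega_X(f)$ to $w+h$. Each occurrence of $e\in B$ adds exactly $-\omega_X(e)$. So $\omega_X\cdot d_X\le w(X)+h(X)\le-n\tau$. By Lemma 5, $\omega_X(B')\le\omega_X(B)-\tau$. ∎

Each iteration thus multiplies $\Psi$ by at most $1-\varepsilon/(16n^2)$. Since $m\le\Psi\le m(2^n+4n/\varepsilon)$, the number of iterations is polynomial.

**Lemma 8.** *For the correct guess, the algorithm stops only when*
$$\Gamma:=\Psi(B)-m-\mathrm{OPT}-\lambda\Phi(B)<\varepsilon\Psi(B)/8.$$

*Proof.* Extend $\omega$ by $\omega(f)=c(f)+\lambda\,\pi\cdot\ell(f)$ for $f\notin B$. For $e\in B$ we have $\omega(e)\le c(e)+\kappa\,\pi\cdot\ell(e)$. Therefore $\omega(B^*)\le\mathrm{OPT}+\lambda\Phi(B)$, whereas $\omega(B)=\Psi(B)-m$.

Suppose $\Gamma\ge\varepsilon\Psi(B)/8=2n^2\tau$, and take the sequence from Lemma 6. Its loaded elements are distinct members of $B^*$, and only elements of nonnegative weight are skipped. So it is a guide. Lemma 4 then lists a node ending in $g$ with $w(X)+h(X)\le-\Gamma/n+n\tau\le-n\tau$, and the algorithm does not stop. ∎

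Since $\lambda\le1/4$, Lemma 8 gives
$$(1-\varepsilon/8)\,c(B)+\tfrac58\Phi(B)<\mathrm{OPT}+m.$$
If $\mathrm{OPT}>0$, then $m\le\varepsilon\,\mathrm{OPT}/2$, so $c(B)\le(1+\varepsilon)\mathrm{OPT}$. If $\mathrm{OPT}=0$, then $c(B)=0$. In both cases $\Phi(B)\le8m/\varepsilon$. Using $\ln(1+y)\ge y/2$ on $[0,1]$, we obtain
$$\ell_i(B)\le\frac2\kappa\ln\frac{8m}\varepsilon=O\big(\log^{2+\gamma}(n/\varepsilon)\,\log(m/\varepsilon)\big).$$
Over all guesses, we return the cheapest output with $\Phi(B)\le8m/\varepsilon$. This proves Theorem 1. ∎

## 5 Relaxed Lattices

We now prove Theorem 2. Inequality (1) still holds, and every nonempty family closed under $\wedge$ has a least member. Following Goemans et al. [G+94], we reduce the maximum deficiency in rounds.

Normalize the loads as before. By guessing, assume that $m\le\mathrm{OPT}\le2m$ and $c(e)\le2m$ for all $e$, or that all costs are zero. Let $W=2n^2$, define $\lambda,\kappa,\Phi,\Psi$ accordingly, and start with $B=\emptyset$.

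**One round.** Let $\delta=\max_S\big(r(S)-|B\cap\rho(S)|\big)\ge1$. The family $\mathcal D$ of maximizers is closed under $\wedge$ and $\vee$. Define $Z_f$ as in Section 4.1, with $\mathcal D$ in place of $\mathcal T$.

The frontier of a sequence $X$ is now the least member of $\mathcal D$ that avoids $X$, which the oracle finds from $\mathbf 1_{B\cup X}$. The children of $X$ append an element of its frontier outside $B$. If there is no frontier, we call $X$ *complete* and allow any element outside $B$. As before, if a node ending in $f$ has a frontier, then this frontier lies in $Z_f$.

Put $w=c$, $\pi_i=\Phi_i(B)$ and $\omega(f)=c(f)+\lambda\,\pi\cdot\ell(f)$.

**Lemma 9.** *There is a guide $a_1,\dots,a_k$ in $B^*\setminus B$ with $\sum_t\omega(a_t)\le(\mathrm{OPT}+\lambda\Phi(B))/\delta$, such that every node ending in $a_k$ is complete.*

*Proof.* We use the two-phase greedy method [F99] on $B^*\setminus B$. For $j=1,2,\dots$, let $C_j$ be the frontier of $(g_1,\dots,g_{j-1})$. Raise $y_j$ from zero until some $g_j\in C_j$ from $B^*\setminus B$ satisfies $\sum_{i\le j:\,g_j\in C_i}y_i=\omega(g_j)$. Stop when $(g_1,\dots,g_J)$ is complete.

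Then $C_1<\dots<C_J$. Each $C_j$ contains at least $\delta$ elements of $B^*\setminus B$, so $\delta\sum_jy_j\le\omega(B^*)\le\mathrm{OPT}+\lambda\Phi(B)$.

The element $g_j$ lies in an interval of the chain that ends at $C_j$. Working backwards from $a_k=g_J$, choose a subsequence $a_1,\dots,a_k$ whose intervals partition the chain. Then $\sum_t\omega(a_t)=\sum_jy_j$ and $a_1\in C_1$.

It remains to show that every $S\in Z_{a_t}$ contains a later $a_{t'}$, and in particular that $Z_{a_k}=\emptyset$. We use backward induction on $t$. Let $a_t=g_j$ and $S'=S\vee C_j$. By consecutivity, $S'$ avoids $g_1,\dots,g_j$. This is impossible if $t=k$.

If $t<k$, then $S'\ge C_{j+1}$ and $a_{t+1}\in C_{j+1}$. So $S'$ contains $a_{t+1}$ or lies in $Z_{a_{t+1}}$. Either way, $S'$ contains a later $a_{t'}$. This element is not in $C_j$, so it lies in $S$ by (1). ∎

*Proof of Theorem 2.* Apply Lemma 4 with $\tau=\Psi(B)/n^2$. Add to $B$ the complete listed node that minimizes $w+h$. Then $\delta$ decreases, and the new potential is at most
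$$\Psi(B)+w(X)+h(X)\le\Big(1+\frac\lambda\delta+\frac1n\Big)\Psi(B)+\frac{2m}\delta.$$
The rounds have distinct values $\delta\le n$, and $\lambda\le1/(4\log n)$. So the factors multiply to $O(1)$, and the final solution has $\Psi=O(m\log n)$. This bounds both the cost and the loads. Over all guesses, we return the cheapest output that satisfies this bound on $\Psi$. ∎

## A Examples: Proof of Corollary 3

**Shortest paths.** Let $\mathcal F$ consist of the vertex sets containing $s$ but not $t$, ordered by inclusion. Let $\rho(S)$ be the arcs leaving $S$, and let $r\equiv1$. The oracle computes the inclusion-minimal minimum cut containing $A$. Every solution contains an $s$-$t$ path, whose cost and loads are no larger.

**Planar cuts.** Add an edge $st$ to the embedding. Minimal $s$-$t$ cuts correspond to dual paths between the two faces beside this edge that avoid its dual. Bidirect the dual and apply the previous case.

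**Common bases.** Let the matroids have rank functions $r_1,r_2$ and common rank $k$. Let $\mathcal F$ be a copy of $2^E$ ordered by inclusion, placed below a second copy ordered by reverse inclusion. Put $\rho(S)=S$, and $r(S)=k-r_j(E\setminus S)$ on copy $j$. The solutions are the common spanning sets, and the oracle is submodular function minimization.

Let $\mathrm{OPT}$ be the cost of a cheapest common base obeying the bounds. If it is positive, guess $C$ with $\mathrm{OPT}\le C\le2\,\mathrm{OPT}$. Add $2C$ to every cost, and apply Theorem 1 with accuracy $\varepsilon/(4k+1)$. The output satisfies
$$c(B)+2C|B|\le(1+\varepsilon)\mathrm{OPT}+2Ck.$$
Since $|B|\ge k$ and $(1+\varepsilon)\mathrm{OPT}<2C$, we get $|B|=k$. So $B$ is a common base of cost at most $(1+\varepsilon)\mathrm{OPT}$. If $\mathrm{OPT}=0$, delete the elements of positive cost and use unit costs with the same accuracy. ∎
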